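# SUBDOMINANT EIGENVALUES, SELF-TRANSITIONS AND CONVERGENCE FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Morton and Wecker showed that the asymptotic Hajnal measure of a single transition matrix equals its subradius, the modulus of its subdominant eigenvalue. We ask what remains of this identity for the set of all policies of an $N$-state decision problem with compact action sets. The measure $h_\infty$ of that set governs relative value convergence for nonstationary processes. Let $r$ be the largest subradius of a pure stationary policy, and let $\delta$ be the largest amount by which the choice of action can change a state's probability of transition to itself. We prove that $h_\infty=(2/\pi)\delta+O(rN/\log N)$, with an absolute implied constant, and that the order of the error cannot be improved. Thus, as $N\to\infty$, $h_\infty\le(4/\pi+o(1))Nr$ always, and $h_\infty\le2/\pi+o(1)$ when $r=o(\log N/N)$. Both constants are best possible. For a fixed discount factor $\alpha$, the least $r$ at which a process with time-dependent rewards and action sets can fail to converge is asymptotic to $\pi/(4\alpha N)$ if $\alpha>\pi/2$. It is of order $\log N/N$ if $1<\alpha<\pi/2$, and at least of that order if $\alpha=1$. The formula extends to the joint spectral radius of any compact set of real matrices whose rows vary independently.

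## 1. Introduction

We study how far the eigenvalues of the stationary policies of a Markov decision process determine the convergence of its relative values. Morton and Wecker [14] attach two numbers to the transition structure. The first is the subradius $r(P)$ of a policy. It gives the asymptotic rate of a stationary process that is already known to converge and has a unique optimal policy. The second is the asymptotic Hajnal measure $h_\infty(V)$ of a set of matrices. It yields a convergence bound without those assumptions, but it involves products of every length. Their Theorem 9 says that the two numbers agree for a single matrix.

For arbitrary sets there is no such relation. Hajnal [9] showed that products of ergodic matrices need not be ergodic, and two matrices of subradius zero can have a product of positive subradius. The policies of a decision problem are not an arbitrary set, however, since the action is chosen separately in each state. Does this independence allow the subradii of the stationary policies to control all products?

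Ergodic coefficients of products have long been used for undiscounted and nonstationary problems [8], [10]. Lee [13] has recently expressed the resulting rate as a joint spectral radius modulo constants, and observes that ergodicity of each policy does not make this radius less than one. Blondel and Nesterov [4] proved that for nonnegative matrices with independent rows the joint spectral radius equals the largest spectral radius. This does not apply here, because passing to relative values destroys nonnegativity. The general inequalities of Bochi [5] and Breuillard [7] use eigenvalues of products. For the special families obtained by changing the signs of the rows of one $n\times n$ matrix, an inequality of Rump [16], sharpened by Zhang [17], bounds the joint spectral radius by $n$ times the largest spectral radius. We know of no earlier published bound of this kind for general independent rows of arbitrary sign, or for $h_\infty$.

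Our central result is that, for an absolute constant $C$ and every $N$-state policy set $V$,

$$\frac2\pi\,\delta(V)-3N^{1/3}r(V)\;\le\;h_\infty(V)\;\le\;\frac2\pi\,\delta(V)+C\,\frac{N}{\log N}\,r(V).\tag{1}$$

Here $r(V)$ involves pure stationary policies only, and $\delta(V)$ is read off the diagonal of the transition data. Up to the error term, the worst rate is attained by alternating two actions in a single state. Our constant $C$ is very large, so the upper bound is a statement about growth in $N$ and is not a computational tool.

In §2 the model is presented and reduced to a problem about real matrices. In §3 we bound products by nonnegative majorants and collect three inequalities. In §4, Theorem 1 shows that the interaction between different states is negligible. In §5, Theorem 2 solves the remaining one-state problem and gives (1). In §6, two examples show that the bounds are sharp, and Theorem 3 describes the change of behavior at $\alpha=\pi/2$.

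## 2. The Model

In this section the decision problem and its three characteristic numbers are defined. The model is the nonstationary one of [14], with transition rows drawn from fixed sets.

1. There are $N\ge2$ states. For each state $i$, $K_i$ is a nonempty compact set of probability rows. The *policy set* $V$ consists of all matrices whose $i$th row lies in $K_i$ for every $i$.

2. A *process on $V$* has a discount factor $\alpha>0$ and, for each period $t$ and state $i$, a nonempty compact set of actions. An action determines continuously a reward and a transition row in $K_i$. Rewards are uniformly bounded. Both rewards and action sets may depend on $t$.

3. The values for horizon $T$ are $v_{T+1}^T=0$ and $v_t^T=\max\{q_t+\alpha P_tv_{t+1}^T\}$. The relative values are $\dot v_t^T=v_t^T-v_t^T(N)\mathbf 1$. The process *converges* if $\dot v_t^T$ has a limit as $T\to\infty$ for each $t$.

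4. The Hajnal measure $h(P)$ is half the largest $\ell_1$ distance between two rows of $P$. It is the operator norm of $P$ for the seminorm $\operatorname{sp}(v)=\max_i v_i-\min_i v_i$. We put
$$h_\infty(V)=\lim_{k\to\infty}\ \max_{P_1,\dots,P_k\in V}h(P_1\cdots P_k)^{1/k}.$$

5. The subradius $r(P)$ is the spectral radius of $P$ acting modulo constant vectors. We put
$$r(V)=\max_{P\in V}r(P),\qquad \delta(V)=\max_i\ \max_{P,P'\in V}(P_{ii}-P'_{ii}).$$

6. A *product family* $\mathcal A$ is the set of real $n\times n$ matrices whose rows range independently over given nonempty compact sets. We write $\rho(\mathcal A)$ for the largest spectral radius of a member, and $\hat\rho(\mathcal A)=\lim_k\max\|A_1\cdots A_k\|^{1/k}$ for the joint spectral radius. The number $\delta(\mathcal A)$ is defined as in item 5.

The following fact is standard in substance [13], [14].

PROPOSITION 1. (a) *If $\alpha h_\infty(V)<1$, every process on $V$ converges, with error $O(\gamma^T)$ for every $\gamma>\alpha h_\infty(V)$.*

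(b) *If $\alpha h_\infty(V)>1$, some process on $V$ does not converge.*

PROOF. (a) Put $w_t=v_t^{T+1}-v_t^T$. Comparison of the two optimal policies gives $\alpha Pw_{t+1}\le w_t\le\alpha P'w_{t+1}$ for some $P,P'\in V$. Mixing these row by row gives $w_t=\alpha\bar P_tw_{t+1}$, with $\bar P_t$ in the convex hull of $V$. The vector $w_{T+1}$ is bounded, and the Hajnal measure of a product is convex in each factor. Hence $\operatorname{sp}(w_t)=O(\gamma^T)$, and we sum over $T$.

(b) The Berger–Wang theorem [3] says that the joint spectral radius of a bounded set is the supremum of $\rho(A_1\cdots A_k)^{1/k}$ over all products. So some $Q=P_1\cdots P_k$ has $\alpha^kr(Q)>1$. Allow only these matrices, in cyclic order, with a constant reward vector $q$. Then $v_1^{jk+1}-v_1^{jk}=\alpha^{jk}Q^jq$. For some coordinate vector $q$ this has unbounded span. Q.E.D.

OBSERVATION 1. The product family $\mathcal A=\{P-\mathbf 1e_N^{\top}:P\in V\}$ satisfies
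$$\rho(\mathcal A)=r(V),\qquad\delta(\mathcal A)=\delta(V),\qquad\hat\rho(\mathcal A)=h_\infty(V).$$

Indeed, $A=P-\mathbf 1e_N^\top$ annihilates $\mathbf 1$ and agrees with $P$ modulo constants. Also $A_1\cdots A_k=(P_1-\mathbf 1e_N^\top)P_2\cdots P_k$, so that $h(P_1\cdots P_k)\le\|A_1\cdots A_k\|_\infty\le2h(P_2\cdots P_k)$.

## 3. Majorants and Three Inequalities

In this section we first reduce the growth of products to the spectral radius of a nonnegative matrix. We then give the inequalities needed to estimate that radius. Here and in §4, $\mathcal A$ is a product family with $\rho(\mathcal A)\le1$, and $B\in\mathcal A$ is fixed. Absolute values and inequalities between matrices are entrywise.

DEFINITION 1. The *majorant* of a scalar or matrix series $F(z)=\sum F_kz^k$ is $F^\#(u)=\sum|F_k|u^k$. Thus $(F_1F_2)^\#\le F_1^\#F_2^\#$. We write $F^\circ$ for a matrix $F$ with its diagonal replaced by zeros.

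DEFINITION 2. For $A\in\mathcal A$, put $G_A(z)=z(A-B)(I-zB)^{-1}$.

The first lemma is a small gain argument, as in [11], combined with the policy improvement step that underlies [4].

LEMMA 1. *Let $0<u<1$. Let $\Phi(z)$ be a diagonal matrix, analytic on a neighborhood of $|z|\le u$, with $\Phi(0)=I$. Put*
$$M_A=\big(I-(I-G_A)\Phi\big)^\#(u).$$
*If $\rho(M_A)<1$ for all $A\in\mathcal A$, then $\hat\rho(\mathcal A)\le1/u$.*

PROOF. Row $i$ of $M_A$ depends only on row $i$ of $A$, and does so continuously. Among the positive vectors $(I-M_A)^{-1}\mathbf 1$, let $d$ be one with the largest sum. Then $M_Ad+\mathbf 1\le d$ for every $A$. Otherwise, substituting an offending row in the maximizing matrix would produce a larger sum.

Let $x_t=A_tx_{t-1}$, with $A_t\in\mathcal A$ and $|x_0|\le d$. Put $y_0=x_0$ and $y_t=(A_t-B)x_{t-1}$. The formal generating functions satisfy $x(z)=(I-zB)^{-1}y(z)$. Hence, for $t\ge1$, $y_t$ is the coefficient of $z^t$ in $G_{A_t}(z)y(z)$.

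Write $y(z)=\Phi(z)w(z)$. Then $w_0=x_0$, and for $t\ge1$, $w_t$ is the coefficient of $z^t$ in $\big(I-(I-G_{A_t})\Phi\big)w$. The matrix series here has no constant term, so induction gives $u^t|w_t|\le d$. Therefore
$$u^t|x_t|\le\big((I-zB)^{-1}\Phi\big)^\#(u)\,d,$$
and the right side is finite and independent of the sequence $A_t$. Q.E.D.

The next lemma is a weighted complex counterpart of the inequality in [16], [17]. Its proof adapts Ortega-Moreno's approach [15] to Ball's complex plank theorem [1]. Throughout, $S=\operatorname{diag}(s_1,\dots,s_n)$.

LEMMA 2. *Let $G$ be a complex $n\times n$ matrix, and let $R_i>0$. If $\det(I-SG)\ne0$ for all complex $s$ with $|s_i|\le R_i$, then*
$$\rho(|G|)^2\le e^2(1+2\log n)\sum_iR_i^{-2}.$$

PROOF. Assume $\rho=\rho(|G|)>0$. Passing to an irreducible principal submatrix and applying a positive diagonal similarity both preserve the hypothesis. We may therefore assume that every row $g_i$ has $\ell_1$ norm $\rho$. Put $W=\sum R_i^{-2}$, $w_i=R_i^{-2}/W$ and $p=2+2\log n$. Let $x$ maximize $\prod|g_jx|^{w_j}$ over complex vectors with $\|x\|_p=1$.

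Fix $i$ and choose $v$ with unimodular entries and $g_iv=\rho$. Then $\|v\|_p^2\le e$. By maximality,
$$\sum_jw_j\log\frac{|g_j(x+\zeta v)|}{|g_jx|}\le\log\|x+\zeta v\|_p .$$
Average over the circle $|\zeta|=\sqrt e\,|g_ix|/\rho$. By Jensen's formula the $i$th term contributes $w_i/2$, and the other terms are nonnegative. On the right, pair $\zeta$ with $-\zeta$ and use the inequality [2]
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\le\|x\|_p^2+(p-1)\|y\|_p^2\qquad(2\le p<\infty).$$
The average on the right is then at most $\frac12(p-1)e|\zeta|^2$. Hence $|g_ix|^2\ge\rho^2w_i/(e^2(p-1))$.

If the conclusion failed, we would have $|g_ix|\ge1/R_i$ for all $i$. The numbers $s_i=x_i/(g_ix)$ would then satisfy $|s_i|\le R_i$ and $SGx=x$, a contradiction. Q.E.D.

The next lemma is a classical inequality of Bernstein–Walsh type.

LEMMA 3. *Let $f$ be a polynomial of total degree at most $k$, with $|f|\le M$ on $[0,1]^m$. If $R\ge1$ and all $|s_i|\le R$, then $|f(s)|\le M(6R)^k$.*

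PROOF. Put $\omega=6R$. The distances from $2s_i-1$ to $\pm1$ sum to at most $2+4R\le\omega$. So $2s_i-1$ lies in the ellipse with semiaxes $(\omega\pm\omega^{-1})/2$, and can be written $(c_i\omega+\bar c_i/\omega)/2$ with $|c_i|\le1$. Replace $\omega$ in these expressions by a variable $\zeta$, obtaining a curve $s(\zeta)$. For $|\zeta|=1$ the curve lies in $[0,1]^m$. Apply the maximum principle to $\zeta^{-k}f(s(\zeta))$ on $|\zeta|\ge1$. Q.E.D.

Part (a) of the last lemma is a form of Kingman's convexity theorem [12].

LEMMA 4. (a) *Let $X$ be a random nonnegative $n\times n$ matrix with each $\log^+X_{ij}$ integrable, and put $Y_{ij}=\exp\mathbb E\log X_{ij}$. Then $\log\rho(Y)\le\mathbb E\log\rho(X)$.*

(b) *Let $Q$ be a square matrix of polynomials, and let $Y_{ij}(t)$ be the geometric mean of $|Q_{ij}|$ on the circle $|z|=t$. Then*
$$\log\rho\big(Q^\#(u)\big)\le\int_0^\infty\log\rho(Y(t))\,\frac{u\,dt}{(u+t)^2}.$$

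PROOF. (a) Geometric means are multiplicative and superadditive. Expanding the trace gives $\operatorname{tr}Y^k\le\exp\mathbb E\log\operatorname{tr}X^k\le n\exp(k\,\mathbb E\log\rho(X))$. Now use $\rho(Y)=\limsup(\operatorname{tr}Y^k)^{1/k}$.

(b) An entry $c\prod(z-a_l)$ has majorant at most $|c|\prod(u+|a_l|)$ and geometric mean $|c|\prod\max(t,|a_l|)$. Moreover,
$$\log(u+a)=\int_0^\infty\log\max(t,a)\,\frac{u\,dt}{(u+t)^2}\qquad(a\ge0),$$
since the two sides agree at $a=0$ and have the same derivative. The weight is a probability density, so (a) applies. Q.E.D.

## 4. The Interaction Between States

In this section we show that the off-diagonal part of $G_A$ has a small majorant. The hypothesis concerns only pure choices of rows, while Lemma 2 requires complex mixtures of rows. Lemma 5 passes from the first to the second, after the contribution of the trace has been removed. "Large $n$" means $n\ge n_0$ for an absolute constant $n_0$, and all limits are uniform over $\mathcal A$, $A$ and $B$.

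Fix $A\in\mathcal A$ and write $\Delta=A-B$ and $G=G_A$. For $\sigma\in\{0,1\}^n$, the matrix $A(\sigma)=B+\operatorname{diag}(\sigma)\Delta$ belongs to $\mathcal A$. Thus $\theta_k(\sigma)=\operatorname{tr}A(\sigma)^k$ satisfies $|\theta_k|\le n$.

DEFINITION 3. For $\sigma\in\{0,1\}^n$, put
$$E(z,\sigma)=e^{z\theta_1(\sigma)}\det(I-zA(\sigma)).$$
For $s\in\mathbb C^n$, let $E(z,s)$ be the extension that is affine in each $s_i$.

Taking logarithms, and using $|(1-w)e^w|\le e^{|w|^2/2}$ for each eigenvalue, we obtain
$$E(z,\sigma)=\exp\Big(-\sum_{k\ge2}\frac{\theta_k(\sigma)z^k}k\Big)\quad(|z|<1),\qquad|E(z,\sigma)|\le e^{n|z|^2/2}\quad(z\in\mathbb C).\tag{2}$$

Put $\Gamma(z)=I-\operatorname{diag}(e^{z\Delta_{ii}})\,(I-G(z))$. Wherever $I-zB$ is invertible,
$$E(z,s)=E(z,0)\det(I-S\Gamma(z)).\tag{3}$$
For $s=\sigma$ this follows from $I-zA(\sigma)=(I-\operatorname{diag}(\sigma)G)(I-zB)$, and both sides are affine in each $s_i$. Since $\Gamma(0)=0$, we may write
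$$E(z,s)=\sum_{J\subseteq\{1,\dots,n\}}c_J(z)\prod_{i\in J}(zs_i),\qquad c_J\text{ entire},\quad c_\emptyset(0)=1.\tag{4}$$

LEMMA 5. *For large $n$ there are radii $R_i$ with $\sum R_i^{-2}\le145\,n^{-0.08}$ such that $E(z,s)\ne0$ whenever $|z|\le n^{-0.99}$ and all $|s_i|\le R_i$.*

PROOF. *Step 1: few rows strongly affect $\theta_2$.* Let $f$ be the multi-affine extension of $\theta_2$. It has degree at most two, and $|f|\le n$ on $[0,1]^n$.

Join a vertex $\sigma$ to the vertex obtained by flipping every coordinate whose individual flip increases $f$. On this segment $f$ is a quadratic bounded by $n$, so Markov's inequality bounds its initial slope by $8n$. The same holds for the flips that decrease $f$. Hence
$$\sum_i|\partial_if(\sigma)|\le16n\qquad\text{at every vertex }\sigma.$$

Let $W_i=\max_\sigma|\partial_if(\sigma)|$. The function $\partial_if$ is affine in $n-1$ variables. The Cauchy–Schwarz and Khintchine inequalities therefore bound $W_i$ by $\sqrt{3n}$ times the average of $|\partial_if|$ over the vertices. Thus $\sum W_i\le28n^{3/2}$.

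Let $H=\{i:W_i>n^{3/4}\}$, and let $L$ be its complement. Then
$$|H|\le28n^{3/4},\qquad\sum_{i\in L}(\partial_if(\sigma))^2\le v:=16n^{7/4}.\tag{5}$$
We take $R_i=n^{0.54}/12$ for $i\in L$, and $R_i=R_H:=n^{0.44}/864$ for $i\in H$. The bound on $\sum R_i^{-2}$ holds for large $n$.

*Step 2: real mixtures in $L$.* Put $\tau=n^{-0.45}$ and $b=n^{0.1}$, and let $s\in\{0,1\}^H\times[0,1]^L$. Then $E(z,s)=\mathbb E\,E(z,\sigma)$, where the $\sigma_i$ are independent Bernoulli variables with means $s_i$.

We use [6, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum(Z-Z_i)^2\le v$, then $\Pr(Z-\mathbb EZ>x)\le e^{-x^2/2v}$. By (5) this applies to $\pm\theta_2$. So $X=\theta_2-\mathbb E\theta_2$ satisfies $\Pr(|X|>x)\le2e^{-x^2/2v}$.

For $|z|\le\tau$, (2) now gives
$$\Big|e^{z^2\mathbb E\theta_2/2}E(z,s)-1\Big|\le\mathbb E\,e^{\tau^2|X|/2+n\tau^3}-1\longrightarrow0,$$
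because $\tau^2\sqrt v\to0$ and $n\tau^3\to0$. Thus $E(z,s)$ has an analytic logarithm on $|z|\le\tau$ that vanishes at $0$. Its modulus is at most $n\tau^2/2+1\le b$.

Write the formal logarithm as $\sum_{k\ge1}\ell_k(s)z^k$. By (4), $\ell_k$ is a polynomial of total degree at most $k$. Cauchy's estimate and Lemma 3 give
$$|\ell_k(\sigma_H,s_L)|\le b(6/\tau)^k\qquad\text{for }\sigma_H\in\{0,1\}^H\text{ and }|s_i|\le1\ (i\in L).\tag{6}$$

*Step 3: complex mixtures in $L$.* Fix $z_0$ with $|z_0|\le n^{-0.99}$, and fix $s_L$ with $|s_i|\le R_i$. The entries of $y=z_0s_L$ have modulus at most $\tau/12$. By (4),
$$F(\zeta,s_H)=E(\zeta,s_H,y/\zeta)=\sum_{m\ge0}f_m(s_H)\zeta^m$$
extends to an entire function of $\zeta$, and $F(z_0,s_H)=E(z_0,s)$. Each $f_m$ is multi-affine of degree at most $m$. In particular $f_0$ does not depend on $s_H$.

For $\sigma_H\in\{0,1\}^H$, put
$$\psi(\zeta)=\sum_{k\ge1}\zeta^k\ell_k(\sigma_H,y/\zeta).$$
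The $k$th term is a polynomial in $\zeta$. By (6) it is bounded by $b2^{-k}$ on the circle $|\zeta|=\tau/12$, and hence on the disc. So $\psi$ is analytic in that disc, with $|\psi|\le b$. By (6) again, $e^\psi=F(\cdot,\sigma_H)$ on the circle, and therefore in the disc. In particular $f_0\neq0$.

*Step 4: complex mixtures in $H$.* Put $\tau'=\tau/(48b)$. Schwarz's lemma gives $|\psi(\zeta)-\psi(0)|\le1/2$ for $|\zeta|\le\tau'$. Thus $|F/f_0-1|<1$ there, and
$$|f_m(\sigma_H)|\le|f_0|(\tau')^{-m}\qquad(m\ge1).$$
Being multi-affine, $f_m$ obeys the same bound on $[0,1]^H$. Now $R_H\ge1$ for large $n$, and $6R_H|z_0|/\tau'\le1/3$. If $|s_i|\le R_H$ for $i\in H$, Lemma 3 therefore gives
$$|F(z_0,s_H)/f_0-1|\le\sum_{m\ge1}3^{-m}=\tfrac12 .$$
Hence $E(z_0,s)\ne0$. Q.E.D.

THEOREM 1. *Let $\rho(\mathcal A)\le1$, let $n$ be large, and let $0<u\le(\log n)/(100n)$. Then*
$$\rho\big((G_A^\circ)^\#(u)\big)\le n^{-0.004}\qquad\text{for every }A\in\mathcal A.$$

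PROOF. Put $t_1=n^{-0.99}$. By (3) and Lemmas 2 and 5,
$$\rho(|\Gamma(z)|)\le n^{-0.035}\qquad(|z|\le t_1).\tag{7}$$

We need a cruder bound elsewhere. Suppose $E(z,0)\ne0$, and put $K=e^{n|z|^2/2}/|E(z,0)|\ge1$. By (2) and (3), $|\det(I-S\Gamma)|\le K$ at the vertices of $[0,1]^n$. The coefficient of $\prod_{i\in J}s_i$ in this determinant is an alternating sum of $2^{|J|}$ vertex values. Hence, when all $|s_i|\le1/(4nK)$,
$$|\det(I-S\Gamma)-1|\le K\big(e^{1/(2K)}-1\big)\le e^{1/2}-1<1.$$
Lemma 2 gives, for large $n$,
$$\rho(|E(z,0)\Gamma(z)|)\le n^2e^{n|z|^2/2}.\tag{8}$$

Let $D(z)=\det(I-zB)$ and $Q=DG^\circ$. The entries of $Q$ are polynomials of degree at most $n$. For $i\neq j$,
$$E(z,0)\Gamma_{ij}(z)=e^{z(\operatorname{tr}B+\Delta_{ii})}Q_{ij}(z).$$
The modulus of the exponential factor has geometric mean one on every circle about the origin.

Let $Y(t)$ be as in Lemma 4(b). For $t\le1$ we bound $\rho(Y(t))$ by Lemma 4(a), using (2), (7) and (8). For $t>1$ we use $Y(t)\le t^nY(1)$. The result is
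$$\log\rho(Y(t))\le-0.035\log n+2.035(\log n)\mathbf 1_{\{t>t_1\}}+\tfrac n2\min(t,1)^2+n\log^+t .$$
Against the density $u/(u+t)^2$, the functions $\mathbf 1_{\{t>t_1\}}$, $\min(t,1)^2$ and $\log^+t$ have integrals at most $u/t_1$, $2u$ and $u$. Since $(u/t_1)\log n\to0$, Lemma 4(b) yields
$$\log\rho(Q^\#(u))\le-0.035\log n+2nu+o(1).$$
Finally, $(1/D)^\#(u)\le(1-u)^{-n}=e^{nu+o(1)}$, and $3nu\le0.03\log n$. Q.E.D.

## 5. The Hajnal Measure of a Policy Set

By Theorem 1, only the diagonal of $G_A$ remains to be studied. Its entries are close to $1-e^{-z\Delta_{ii}}$. We first compute the majorant that produces the constant $2/\pi$, and then prove the main formula.

LEMMA 6. *If $-1\le a\le1$ and $0\le x\le\pi/4$, then $(e^{az}/\cosh z)^\#(x)\le1+\tan x$.*

PROOF. We may assume $a\ge0$. The product formulas for sine and cosine express $\cos az/\cos z$ as a product of factors $(1-cz^2)/(1-c'z^2)$ with $0\le c\le c'$. They express $\sin az/\cos z$ as $az$ times another such product. Both functions therefore have nonnegative Taylor coefficients.

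Replacing $z$ by $iz$ and separating even and odd parts shows that the required majorant equals $(\cos ax+\sin ax)/\cos x$. The function $\cos+\sin$ increases on $[0,\pi/4]$. Q.E.D.

THEOREM 2. *There is an absolute constant $C$ such that every product family of real $n\times n$ matrices, $n\ge2$, satisfies*
$$\frac2\pi\delta(\mathcal A)-3n^{1/3}\rho(\mathcal A)\le\hat\rho(\mathcal A)\le\frac2\pi\delta(\mathcal A)+C\frac n{\log n}\rho(\mathcal A).$$
*For large $n$ one may take $C=100$. In particular, (1) holds for every policy set.*

PROOF. By homogeneity it suffices to assume $\rho(\mathcal A)\le1$ and prove the bounds with $\rho(\mathcal A)$ replaced by $1$. (If $\rho(\mathcal A)=0$, apply the result to all multiples of $\mathcal A$.) Write $\delta=\delta(\mathcal A)$. Two members that differ in just one row have traces differing by $\delta$, so $\delta\le2n$.

*Upper bound.* Adding zero rows and columns changes none of $\rho,\hat\rho,\delta$. So it suffices to treat large $n$. Define $u$ and $x$ by
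$$\frac1u=\frac2\pi\delta+\frac{100n}{\log n},\qquad x=\frac{\delta u}2 .$$
Since $\delta\le2n$, we have $4x/\pi\le1-1/\log n$. Convexity of the tangent then gives $\tan x\le1-1/\log n$.

Let $m_i$ be the midpoint of the range of $A_{ii}$ over $\mathcal A$. In Lemma 1 take
$$\Phi_{ii}(z)=\frac{e^{(m_i-B_{ii})z}}{\cosh(\delta z/2)} .$$
Then $\Phi_{ii}^\#(u)\le e^x/\cos x<4$.

Fix $A\in\mathcal A$. Taking $s=e_i$ in (3) gives
$$1-G_{ii}(z)=e^{-z\Delta_{ii}}(1+\eta_i(z)),\qquad 1+\eta_i(z)=E(z,e_i)/E(z,0).$$
By (2), $\eta_i^\#(u)\le e^{2nu^2}-1$. Furthermore,
$$(1-G_{ii})\Phi_{ii}=\frac{e^{(m_i-A_{ii})z}}{\cosh(\delta z/2)}\,(1+\eta_i),\qquad|m_i-A_{ii}|\le\delta/2 .$$
By Lemma 6, the diagonal entries of $M_A$ are at most $\tan x+2(e^{2nu^2}-1)$. The off-diagonal part of $M_A$ is at most $4(G^\circ)^\#(u)$. Theorem 1 therefore gives
$$\rho(M_A)\le1-\frac1{\log n}+2(e^{2nu^2}-1)+4n^{-0.004}<1$$
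for large $n$. By Lemma 1, $\hat\rho(\mathcal A)\le1/u$.

*Lower bound.* Choose $A,B\in\mathcal A$ that differ only in row $i$, with $A_{ii}-B_{ii}=\delta$. Write $D_A(z)=\det(I-zA)$, and define $D_B$ likewise. Put $g=(G_A)_{ii}=1-D_A/D_B$. The even part of $g$ is $z^2e_i^\top(A-B)B(I-z^2B^2)^{-1}e_i$. The determinant formula for a rank one perturbation thus gives
$$\det(I-z^2AB)=\tfrac12\big[D_A(z)D_B(-z)+D_A(-z)D_B(z)\big].\tag{9}$$

At a purely imaginary point $z=\sqrt{-1}\,t$, with $0\le t\le1/2$, this vanishes exactly when $D_A/D_B$ is purely imaginary. In the series
$$\log(D_A/D_B)=-\sum_{k\ge1}(\operatorname{tr}A^k-\operatorname{tr}B^k)z^k/k,$$
only odd $k$ contribute to the imaginary part. The continuous argument of $D_A/D_B$ therefore differs from $-\delta t$ by at most $nt^3$.

Put $\lambda=(2/\pi)\delta-n^{1/3}$. If $\lambda\le2n^{1/3}$ there is nothing to prove. Otherwise $t=1/\lambda$ is less than $1/2$, and
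$$\delta t-nt^3=\frac\pi2+\frac{\pi n^{1/3}}{2\lambda}-\frac n{\lambda^3}>\frac\pi2 .$$
So (9) vanishes for some $0<t\le1/\lambda$. Hence $\hat\rho(\mathcal A)\ge\rho(AB)^{1/2}\ge\lambda$.

Finally, (1) follows from Observation 1. Q.E.D.

COROLLARY 2.1. *Every $N$-state policy set satisfies*

(a) $h_\infty(V)\le\big(\frac4\pi+\frac C{\log N}\big)N\,r(V)$,

(b) $h_\infty(V)\le\frac2\pi+C\frac N{\log N}r(V)$.

PROOF. Use $\delta(V)\le2Nr(V)$ for (a), and $\delta(V)\le1$ for (b). Q.E.D.

In particular, suppose every pure stationary policy has subradius at most $(\log N)/(4CN)$. Then $h_\infty(V)<0.9$, so every undiscounted process on $V$ converges with error $O(0.9^T)$. Neither stationarity nor uniqueness of the optimal policy is needed.

REMARK. If $r(V)=0$, then $h_\infty(V)=0$. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously strictly triangularizable. Every product of $N-1$ members of $V$ therefore has identical rows.

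## 6. Examples and the Critical Subradius

In this section two examples show that the constants $2/\pi$ and $4/\pi$, and the order $N/\log N$, cannot be improved. We then determine how small the subradii must be to guarantee convergence at a given discount factor.

OBSERVATION 2. For $0<\kappa\le1$, replacing each $P\in V$ by $\kappa P+(1-\kappa)\mathbf 1e_N^\top$ multiplies $r(V)$, $\delta(V)$ and $h_\infty(V)$ by $\kappa$.

EXAMPLE 1. Let the states be $0,1,\dots,m$, where $m=N-1$, and put $\beta=1/(2m)$. In state $0$ one may *wait*, remaining at $0$, or *start*, moving to a uniformly chosen state in $\{1,\dots,m\}$. From $j\ge1$ the chain moves to each $l>j$ with probability $2\beta$, stays at $j$ with probability $\beta$, and otherwise returns to $0$.

The waiting policy is triangular after reordering, and $\det(I-zP)=(1-z)(1-\beta z)^m$. For the starting policy, let $\xi$ be the return time to $0$. Summing over the set of states visited gives
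$$\sum_{k\ge0}\Pr(\xi>k)z^k=\Big(1+\frac{2\beta z}{1-\beta z}\Big)^m .$$
Hence, for this policy,
$$\det(I-zP)=(1-\beta z)^m\big(1-\mathbb Ez^\xi\big)=(1-z)(1+\beta z)^m .$$

Apply (9) to the two matrices of Observation 1. Its right side is $\frac12[(1+\beta z)^{2m}+(1-\beta z)^{2m}]$, which has a zero of modulus $\beta^{-1}\tan(\pi/4m)$. Thus
$$r(V)=\frac1{2m},\qquad\delta(V)=1,\qquad h_\infty(V)\ge\frac1{2m}\cot\frac\pi{4m}\longrightarrow\frac2\pi .$$

This one example attains both constants in Corollary 2.1 asymptotically. With Observation 2, it shows that for each fixed $\theta>0$,
$$\lim_{N\to\infty}\ \sup\{h_\infty(V):r(V)\le\theta/N\}=\frac2\pi\min(2\theta,1).$$

EXAMPLE 2. For large $N$, put $k=\lfloor(N-3)/2\rfloor$, $\beta=(3\log N)/(2k)$ and $\epsilon=1/\log N$. Consider variables $w_1,\dots,w_k,x_0,\dots,x_k,y$, two controls $s_1,s_2\in\{-1,1\}$, and the recursion
$$\begin{aligned}
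w_j(t)&=(1-\beta)w_{j-1}(t)+\beta w_j(t-1),\qquad w_0(t):=y(t-1),\\
x_0(t)&=s_1\epsilon\,w_k(t-1),\qquad x_j(t)=x_{j-1}(t-1)\quad(1\le j\le k),\\
y(t)&=s_2\epsilon\,(1+\beta)^{-k}\sum_{j=0}^k\binom kj(-\beta)^jx_j(t-1).
\end{aligned}$$
On unrolling the first line, each $w_j(t)$ is a convex combination of variables at time $t-1$. Adding a zero row and column if necessary, we obtain a product family $\mathcal A$ of order $N-1$. Only two rows vary, and their diagonal entries are zero.

For constant controls, substitution of an exponential solution shows that any eigenvalue $\lambda\notin\{0,\beta\}$ satisfies
$$\lambda^3=s_1s_2\epsilon^2\Big(\frac{1-\beta}{1+\beta}\Big)^k .$$
Then $|\lambda|^3\le e^{-2k\beta}=N^{-3}$. Hence $\rho(\mathcal A)\le\beta$.

Now take $s_1(t)=(-1)^t$ and $s_2(t)=(-1)^{t+1}$. For $1<u<1/\beta$, there is a solution with $y(t)=u^{-t}$ and $x_0(t)$ proportional to $(-u)^{-t}$, provided
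$$\epsilon^2u^3\Big(\frac{1-\beta}{1+\beta}\cdot\frac{1+\beta u}{1-\beta u}\Big)^k=1 .$$
The left side equals $\epsilon^2$ at $u=1$, and is at least $\epsilon^2e^{2k\beta(u-1)}=\epsilon^2N^{3(u-1)}$. There is thus a root $u\le1+(\log\log N)/\log N$, and $\hat\rho(\mathcal A)\ge1/u$.

It remains to make the matrices stochastic. Negative entries occur only in the two varying rows, each of which has $\ell_1$ norm $\epsilon$. So there is a fixed nonnegative row $c$, of sum $2\epsilon$, with $A_{ij}+c_j\ge0$ for all $A\in\mathcal A$. With the convention $A_{Nj}=0$, put
$$P_{ij}=\frac{A_{ij}+c_j}{1+2\epsilon}\quad(j<N),\qquad P_{iN}=1-\sum_{j<N}P_{ij}.$$
The rows of $A$ sum to at most one, so $P$ is stochastic. It acts on relative values as $A/(1+2\epsilon)$. The resulting policy set has
$$\delta(V)=0,\qquad r(V)\le(3+o(1))\frac{\log N}N,\qquad h_\infty(V)\ge1-O\Big(\frac{\log\log N}{\log N}\Big).$$
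The factor $N/\log N$ in (1) therefore cannot be replaced by one of smaller order.

DEFINITION 4. The *critical subradius* $r_N(\alpha)$ is the infimum of $r(V)$ over the $N$-state policy sets on which some process with discount factor $\alpha$ fails to converge.

THEOREM 3. *Fix $\alpha$, and let $N\to\infty$.*

(a) *If $\alpha>\pi/2$, then $r_N(\alpha)\sim\pi/(4\alpha N)$.*

(b) *If $1<\alpha<\pi/2$, then*
$$\frac1C\Big(\frac1\alpha-\frac2\pi\Big)\frac{\log N}N\le r_N(\alpha)\le(3+o(1))\frac{\log N}N .$$

(c) *The lower bound in (b) also holds for $\alpha=1$.*

PROOF. Nonconvergence requires $\alpha h_\infty(V)\ge1$, by Proposition 1(a). Corollary 2.1 then gives all the lower bounds.

For the upper bound in (a), fix $\kappa$ with $\pi/(2\alpha)<\kappa\le1$, and scale Example 1 by Observation 2. Then $r(V)=\kappa/(2N-2)$, and $\alpha h_\infty(V)>1$ for large $N$. Apply Proposition 1(b), and let $\kappa$ decrease to $\pi/(2\alpha)$. For the upper bound in (b), apply Proposition 1(b) to Example 2. Q.E.D.

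The nonconvergent processes in Theorem 3 use time-dependent action sets. For stationary processes the lower bounds remain valid, but the critical subradius may be larger. We also leave open the order of $r_N(\alpha)$ at $\alpha=1$ and at $\alpha=\pi/2$. Example 2 shows that undiscounted convergence can be arbitrarily slow when $r(V)$ is of order $\log N/N$, but it does not show that convergence fails.

## References

1. Ball, K., "The Complex Plank Problem," *Bull. London Math. Soc.*, Vol. 33, pp. 433–442 (2001).
2. Ball, K., Carlen, E. A. and Lieb, E. H., "Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms," *Invent. Math.*, Vol. 115, pp. 463–482 (1994).
3. Berger, M. A. and Wang, Y., "Bounded Semigroups of Matrices," *Linear Algebra Appl.*, Vol. 166, pp. 21–27 (1992).
4. Blondel, V. D. and Nesterov, Y., "Polynomial-Time Computation of the Joint Spectral Radius for Some Sets of Nonnegative Matrices," *SIAM J. Matrix Anal. Appl.*, Vol. 31, pp. 865–876 (2009).
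5. Bochi, J., "Inequalities for Numerical Invariants of Sets of Matrices," *Linear Algebra Appl.*, Vol. 368, pp. 71–81 (2003).
6. Boucheron, S., Lugosi, G. and Massart, P., *Concentration Inequalities*, Oxford University Press, Oxford, 2013.
7. Breuillard, E., "On the Joint Spectral Radius," arXiv:2103.09089 (2021).
8. Federgruen, A., Schweitzer, P. J. and Tijms, H. C., "Contraction Mappings Underlying Undiscounted Markov Decision Problems," *J. Math. Anal. Appl.*, Vol. 65, pp. 711–730 (1978).
9. Hajnal, J., "Weak Ergodicity in Nonhomogeneous Markov Chains," *Proc. Cambridge Philosophical Soc.*, Vol. 54, pp. 233–246 (1958).
10. Hopp, W. J., Bean, J. C. and Smith, R. L., "A New Optimality Criterion for Nonhomogeneous Markov Decision Processes," *Opns. Res.*, Vol. 35, pp. 875–883 (1987).
11. Khammash, M. and Pearson, J. B., "Performance Robustness of Discrete-Time Systems with Structured Uncertainty," *IEEE Trans. Automat. Control*, Vol. 36, pp. 398–412 (1991).
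12. Kingman, J. F. C., "A Convexity Property of Positive Matrices," *Quart. J. Math.*, Vol. 12, pp. 283–284 (1961).
13. Lee, D., "Beyond the Bellman Fixed Point: Geometry and Fast Policy Identification in Value Iteration," arXiv:2604.17457 (2026).
14. Morton, T. E. and Wecker, W. E., "Discounting, Ergodicity and Convergence for Markov Decision Processes," *Management Science*, Vol. 23, No. 8 (1977).
15. Ortega-Moreno, O., "The Complex Plank Problem, Revisited," arXiv:2111.03961 (2021).
16. Rump, S. M., "Theorems of Perron–Frobenius Type for Matrices without Sign Restrictions," *Linear Algebra Appl.*, Vol. 266, pp. 1–42 (1997).
17. Zhang, T., "Plank Theorems, Gaussian Probabilistic Estimates and Rump's 100 Euro Conjecture," arXiv:2603.07423 (2026).
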